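# A Gap Theorem for Hierarchical Sampling with Noise-Free Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learners that fix a cluster tree before seeing labels, query random points within clusters, split only clusters in which both labels have appeared, and output one label per cluster. The binary labels come without noise from an infinite class $H$. The learner may use $t$ queries and $t$ clusters, and starts from $K$ clusters, with $K$ at least a large multiple of $\log t$. We show that the best worst-case expected error, optimized over the tree and the sampling rule, is either $\tilde\Theta(1/(Kt^2))$ or $\Omega(1/t)$. We characterize the classes on each side of this gap, and find the exact exponent for all such classes of finite star number and for linear separators.

## 1. Introduction

In *hierarchical sampling* (Dasgupta & Hsu, 2008), a learner arranges its unlabeled data in a cluster tree and maintains a pruning of that tree. It queries random points from the clusters of the pruning, refines the clusters that prove impure, and finally gives each cluster a single label. Dasgupta and Hsu give an idealized tree on which their active rule has error about $1/t^2$ after $t$ queries, against $1/t$ for random sampling. They leave two choices to the user: how to build the tree, and how to select the next cluster. We ask how much can be gained by making both choices optimally.

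**Clusters and hypotheses.** No tree suits every labeling, so we assume that the labels are given by some member of a known class $H$. We measure expected error on the worst data set and target. This supplies two benchmarks. Supervised learning has error $O(1/t)$ whenever the VC dimension is finite (Haussler et al., 1994). Unrestricted active learning needs only $O(\log(1/\epsilon))$ labels for error $\epsilon$ if the *star number* of $H$ is finite, and needs $\Omega(1/\epsilon)$ otherwise (Hanneke & Yang, 2015). The question is how much of this exponential saving cluster structure can deliver.

**Our results.** The tree may be designed with full knowledge of $H$ and the unlabeled data, and sampling may start from any pruning with $K$ clusters. The answer depends on the *mesh dimension* $g$ of $H$, the largest dimension in which $H$ can imitate axis-parallel thresholds on arbitrarily fine grids. For infinite $H$ and $c\log t\le K\le t$, the optimal errors are as follows, up to logarithmic factors and constants depending on $H$.

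| Class | Best selection rule | Dasgupta–Hsu selection rule |
|---|---|---|
| Finite star number, $g=1$ | $1/(Kt^2)$ | $1/t^2$ |
| Finite star number, $g\ge2$ | $t^{-1/(g-1)}$ | $t^{-1/(g-1)}$ |
| Infinite star number | at least $1/t$ | at least $1/t$ |

Thus, from a starting pruning of logarithmic size, the exponent $2$ of the idealized example is the *only* exponent better than the supervised one. No infinite class has optimal rate $t^{-3/2}$ or $t^{-5/2}$. Larger starting prunings raise the exponent to $3$ and no further.

When the star number is finite and $g\geq 2$, the original selection rule is already optimal. It also has the optimal exponent, $1/(d-1)$, for linear separators in $\mathbb R^d$, $d\geq2$. Our upper bounds pair that rule with our own trees and our own procedure for splitting and labeling.

**Earlier work.** Urner et al. (2013) and Kpotufe et al. (2015) prove label savings for cluster-based learners under smoothness and low-noise conditions. Vitale et al. (2019) learn a cut of a given tree from pairwise queries. To our knowledge, the best rate over all trees has not previously been characterized in terms of the class $H$. The exponent $1/(d-1)$ is familiar from nonparametric boundaries (Castro et al., 2005). Here it appears even for decision stumps, and it is caused by the tree.

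The last row of the table is the known bound for all active learners (Dasgupta, 2005; Hanneke & Yang, 2015). The other rows, and hence the gap, are new. Their proofs use a decomposition theorem of Atminas (2017) and adapt the counting method of Marcus and Tardos (2004).

## 2. Cluster Trees and Decision Boundaries

Two informal examples show the obstacles. Section 3.3 makes both precise.

First take a random threshold on the line, and a cluster of constant weight. With probability about $1/t$, the threshold cuts off a sliver of the cluster of weight about $1/t$. Then $t$ random queries may well miss the sliver, and the cluster is never split. This contributes $1/t^2$ to the expected error, however the cluster was chosen.

Next take a $k\times k$ grid, labeled by a random horizontal or vertical threshold. An unrestricted learner identifies the target by binary search. A tree, however, must decide in advance which points to keep together, and any two points are separated with probability at least $1/(2k)$. An error well below $1/k$ therefore requires about $k$ clusters, which is no better than supervised learning.

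One might expect classes that lie between the line and the plane, with exponents between $2$ and $1$. We will show that a class with no large stars and no large planar grids admits trees nearly as good as those for the line.

## 3. The Best Tree and the Best Sampling Rule

### 3.1. Preliminary Definitions

**Schemes.** Let $H$ be a class of $\{0,1\}$-valued functions. A data set $S$ consists of $n$ points of its domain, with repetitions allowed. The weight of $v\subseteq S$ is $w_v=w(v)=|v|/n$. A *pruning* of a cluster tree is a set of nodes, called clusters, that partition $S$. Given a target $h\in H$, a set $v$ is *mixed* if $h$ is not constant on it, and $m_v$ is the weight of its minority label.

For $1\le K\le t$, a *$(t,K)$-scheme* is a randomized procedure that knows $H$, $S$, $t$ and $K$. Before seeing any labels, it chooses a binary tree with leaves $S$ and a starting pruning of at most $K$ clusters. It then makes moves of two kinds.

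- **Query.** Choose a cluster of the current pruning and receive a uniformly random point of it, with its label.
- **Split.** Replace a cluster by its children, provided both labels have been seen in it.

The scheme uses at most $t$ queries and ends with at most $t$ clusters. It gives one label to each final cluster, by any rule. Its error is the weight of the mislabeled points. Define

$$R(t,K)=\sup_S\ \inf_{(t,K)\text{-schemes}}\ \max_{h\in H}\ \mathbb E[\text{error}].$$

The algorithm of Dasgupta and Hsu makes only these moves, with $K=1$, if it breaks ties in favor of coarser prunings. Indeed, a node in which at most one label has been seen either has no admissible label or already has score zero. On a tree of depth $D$, their algorithm creates at most $tD+1$ clusters from $t$ queries. We allow $K>1$ because a scheme starting at the root can overlook an entire class of weight $1/(2t)$.

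**Confidence-bound selection.** Let $n_v$ count the queries so far whose point lies in $v$. Call $v$ *unanimous* if these points all have the same label, including when $n_v=0$. A *confidence-bound rule* chooses each cluster $v$ with probability proportional to a score $w_vu_v$, where

$$\frac1{n_v+1}\le u_v\le1,\qquad\text{and}\qquad u_v\le\frac{\gamma}{n_v+1}\ \text{ if $v$ is unanimous.}\tag{1}$$

Here $\gamma\ge1$ is at most polylogarithmic in $t$. The active rule of Dasgupta and Hsu (2008, Section 3.4) has this form, with $u_v$ an upper confidence bound on the error of the observed majority label. Fix any such rule, and define $R_{\rm cb}(t,K)\ge R(t,K)$ by restricting to schemes that use it for every query.

**Stars and meshes.** A *star of size $s$* consists of points $x_1,\dots,x_s$ and hypotheses $h_0,\dots,h_s\in H$ such that $h_i(x_j)\ne h_0(x_j)$ exactly when $i=j$. The star number is the supremum of these sizes (Hanneke & Yang, 2015).

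A *$(g,k)$-mesh* consists of points $x_a$, for $a\in[k]^g$, and hypotheses $h_{j,i}\in H$, for $j\in[g]$ and $1\le i<k$, such that

$$h_{j,i}(x_a)=\mathbf 1(a_j>i).$$

The *mesh dimension* is the supremum of those $g\ge0$ for which $H$ has a $(g,k)$-mesh for every $k$. A $(g,2)$-mesh contains a star of size $g-1$, so finite star number implies finite mesh dimension.

For example, the stumps $x\mapsto\mathbf 1(x_j>\theta)$ on $\mathbb R^d$ have finite star number and mesh dimension $d$. Mesh dimension one also covers stumps on any infinite planar set that avoids a fixed permutation pattern.

**Theorem 1** *Let $H$ be an infinite class with star number $s$ and mesh dimension $g$. There is a constant $c=c(H)$ such that the following hold for large $t$, uniformly over $c\log t\le K\le t$.*

*(a) If $s=\infty$, then $R(t,K)\ge1/(8t)$.*

*(b) If $s<\infty$ and $g\ge2$, then $R(t,K)$ and $R_{\rm cb}(t,K)$ are both $\tilde\Theta(t^{-1/(g-1)})$.*

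*(c) If $s<\infty$ and $g=1$, then $R(t,K)=\tilde\Theta(1/(Kt^2))$ and $R_{\rm cb}(t,K)=\tilde\Theta(1/t^2)$.*

*These cases are exhaustive. The lower bounds lose no logarithmic factors and hold for all $1\le K\le t$.*

A tilde hides factors polylogarithmic in $t$. Constants may depend on $H$ but never on $S$.

### 3.2. The Algorithm

We only need to specify the part of the tree that will be used. A *plan* is a forest of nonempty subsets of $S$ in which the roots partition $S$ and each internal node is partitioned by its two children. Its leaves are called *terminals*. Any plan extends to a cluster tree in which its roots form the starting pruning.

Let $V(h)$ consist of the roots and the children of the internal nodes that are mixed under $h$. It contains every mixed node of the plan. If terminals are never split, it also contains every cluster that ever enters the pruning.

*Table 1. Parameters of a plan. The last three bounds must hold for every $h\in H$.*

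| Symbol | Upper bound on |
|---|---|
| $D$ | the number of nodes on a path from a root to a terminal |
| $N$ | the size of $V(h)$ |
| $W$ | $\sum_{v\in V(h)}\sqrt{w_v}$ |
| $\zeta$ | the total weight of the mixed terminals |

Give each node an integer *quota* $r_v\ge0$. A unanimous cluster of the current pruning is *hungry* if $n_v<r_v$. If instead $n_v\ge r_v$, it becomes permanently *settled*, with the common label of its first $r_v$ points (an arbitrary label if $r_v=0$).

**Algorithm 1** Sampling with quotas

```
Input: a plan, quotas, a selection rule
P ← the roots of the plan
repeat until the budget is spent or the selection rule stops
    choose a cluster of P by the selection rule, and query it
    while some nonterminal cluster of P is not unanimous, split it
give each cluster of P the label of the highest settled node
    containing it (an arbitrary label if there is none)
```

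For a node with $r_v\ge1$, put $e_v=2m_v\exp(-r_vm_v/w_v)$, and otherwise put $e_v=0$. Then $e_v=0$ unless $v$ is mixed, and $e_v\le w_v/r_v$ when $r_v\geq 1$.

**Lemma 1** *Under any selection rule, the expected weight of the mislabeled points lying in settled nodes is at most*
$$\sum_v e_v+\sum_{v\in V(h):\,r_v=0}w_v.$$

*Proof.* Charge each such point to the highest settled node containing it. A node with quota zero is charged at most its weight.

Suppose $r=r_v\ge1$, and let $p=m_v/w_v\le1/2$. While $v$ is unanimous it has not been split, so a query landing in $v$ is uniform on $v$ given the past. Hence $v$ settles on its majority label with probability at most $(1-p)^r$, and on its minority label with probability at most $p^r$. Its expected charge is at most
$$m_v(1-p)^r+(w_v-m_v)p^r\le2m_v(1-p)^r\le e_v.\qquad\blacksquare$$

Confidence-bound selection fills quotas proportional to $\sqrt{w_v}$ with little waste.

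**Lemma 2** *Let $\tau\ge1$, $r_v=\lfloor\sqrt{\tau w_v}\rfloor$ and $\sigma=\gamma W/\sqrt\tau+\zeta$. Suppose $t\ge\max(3,\,N,\,10D\tau\sigma\ln t)$. Then Algorithm 1, with $t$ confidence-bound queries, uses at most $t$ clusters and has expected error at most*
$$\zeta+N/\tau+t^{-3}+\sum_ve_v.$$
*Moreover, $\sum_ve_v\le2W/\sqrt\tau$.*

*Proof.* There are at most $N\le t$ clusters. The number of queries to hungry clusters is at most $\sum_{v\in V(h)}r_v\le W\sqrt\tau\le\tau\sigma$. Call the other queries *idle*.

When a query is made, a cluster that is not hungry is either a mixed terminal or is unanimous with $n_v+1>\sqrt{\tau w_v}$. By (1), these clusters have total score at most $\sigma$. A hungry cluster $v$ has score at least $a_v=\sqrt{w_v/\tau}$, and $a_v\le\sigma$. So while $v$ is hungry, a query that is either idle or made at $v$ is made at $v$ with conditional probability at least $a_v/(2\sigma)$.

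The period in which $v$ is hungry divides into at most $r_v$ waits for a query at $v$. A given wait contains more than $(8\sigma/a_v)\ln t$ idle queries with probability at most $t^{-4}$. There are at most $\tau\sigma\le t$ possible waits in all. Since $r_v/a_v\le\tau$, with probability at least $1-t^{-3}$ no node is hungry during more than $8\tau\sigma\ln t$ idle queries. Assume this event.

Suppose some final cluster $v$ is unanimous and lies in no settled node. At every query, the cluster then containing $v$ was unanimous and unsettled, hence hungry. At most $D$ nodes contain $v$, so $t\le\tau\sigma+8D\tau\sigma\ln t$, a contradiction. Thus each final cluster lies in a settled node or is a mixed terminal.

The error bound now follows from Lemma 1, because nodes with quota zero have weight below $1/\tau$. Finally, $r_v\ge1$ implies $r_v\ge\sqrt{\tau w_v}/2$, so $e_v\le2\sqrt{w_v/\tau}$. Summing over the mixed nodes gives the last claim. ∎

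### 3.3. Lower Bounds

**Lemma 3** *Let $1\le K\le t$.*

*(a) If $H$ has a star of size $4t$, then $R(t,K)\ge1/(8t)$.*

*(b) If $H$ has mesh dimension at least $g\ge2$, then $R(t,K)=\Omega(t^{-1/(g-1)})$.*

*(c) If $H$ has mesh dimension at least $1$, then $R(t,K)\ge1/(256Kt^2)$ and $R_{\rm cb}(t,K)\ge1/(16t^2)$.*

Part (a) is the known star argument. Part (b) adapts the usual lower bound on crossing numbers (Chazelle & Welzl, 1989).

*Proof.* (a) Let $S$ be the star. Fix all random bits and run the scheme on $h_0$. At most $t$ points are queried, and the output agrees on $S$ with at most one $h_i$. For each of the remaining indices $i\geq1$, of which there are at least $2t$, the run on $h_i$ is identical and mislabels a point. The average error is at least $\frac12\cdot\frac1{4t}$.

(b) Let $k$ be the least even integer with $k^{g-1}\ge4gt$. Let $S$ be a $(g,k)$-mesh, and draw the target uniformly from its $g(k-1)$ hypotheses. List the leaves of the tree from left to right and group them into $k^g/2$ consecutive pairs.

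Each pair is mixed with probability at least $1/(gk)$. A pruning with at most $t$ clusters separates fewer than $t$ pairs, and every unseparated mixed pair causes a mistake. The expected number of mistakes is therefore at least $k^{g-1}/(2g)-t\ge k^{g-1}/(4g)$. This is an error of $1/(4gk)$.

(c) Let $S=\{x_1,\dots,x_n\}$ be a $(1,n)$-mesh with $n=16Kt$. Take the target $h_i(x_a)=\mathbf 1(a>i)$, with $i$ uniform in $[n-1]$.

Fix the starting pruning. Its clusters with at least $8t$ points cover at least half of $S$. In such a cluster, with $z$ points, mark the points whose rank within the cluster lies in $[z/(4t),z/(2t)]$. This marks at least $z/(8t)$ points. So $x_i$ is marked with probability at least $1/(16t)$.

If $x_i$ is marked, the points labeled $0$ make up at most a $1/(2t)$ fraction of its cluster and have weight at least $2/n=1/(8Kt)$. With probability at least $1/2$, none of them is queried and the cluster is never split. Multiplying these three factors gives the first bound.

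For the second, take $n=4t^2$. By (1), the scores always sum to at least $1/t$, so each query hits any given point with probability at most $t/n$. With probability at least $3/4$, the point $x_2$ is never queried. The runs on $h_1$ and $h_2$ then coincide, and one of them mislabels $x_2$. One of these two targets therefore has expected error at least $3/(8n)\ge1/(16t^2)$. ∎

### 3.4. Building the Tree

For the rest of Section 3, $H$ has finite star number $s$ and mesh dimension $g$. We begin by finding coordinates in which $H$ acts by stumps. We use the following result (Atminas, 2017, Theorem 2.1).

> For every $p$ there is a $q$ with this property. If a finite bipartite graph contains neither an induced matching with $p$ edges nor the bipartite complement of one, then each side can be partitioned into at most $q$ parts so that no two parts from opposite sides span an induced matching with two edges.

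**Lemma 4** *There is $q=q(H)$ such that every data set can be partitioned into at most $q$ blocks, where each block $B$ has coordinates $y_1,\dots,y_q:B\to(0,1)$ with these properties.*

*(i) Every $h\in H$ agrees on $B$ with some function $\mathbf 1(y_j\ge\theta)$.*

*(ii) Every nonconstant function of this form is the restriction to $B$ of some $h\in H$.*

*(iii) If an interval $I$ contains two distinct values of $y_j$, then the slab $\{x\in B:y_j(x)\in I\}$ has weight at most $2|I|$.*

*Proof.* Join each labeling of $S$ by $H$ to the points it labels $1$. An induced matching with $s+2$ edges, or its bipartite complement, would give a star of size $s+1$: take one of its labelings as $h_0$ and discard the corresponding point. So the cited theorem partitions the points into blocks and the labelings into groups. Pad with empty groups to get exactly $q$.

Fix a block $B$. The sets $\{x\in B:h(x)=1\}$, for $h$ in group $j$, form a chain, since two incomparable sets would give an induced matching with two edges. Let $\phi_j(x)$ be the number of distinct sets of this chain that contain $x$. Then (i) and (ii) hold for the $\phi_j$. They are preserved by the increasing change of scale
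$$y_j(x)=w\{x'\in B:\phi_j(x')<\phi_j(x)\}+\tfrac12\,w\{x'\in B:\phi_j(x')=\phi_j(x)\}.$$
Two consecutive values of $y_j$ differ by half their combined weight, which gives (iii). ∎

Cutting each coordinate into intervals divides a block into *cells*, by which we always mean nonempty ones. The next lemma is the source of the gap: the number of cells is governed by the integer $g$. Its combinatorial core is due to Marcus and Tardos (2004) for $q=2$, $g=1$, and to Klazar and Marcus (2007) for $q=g+1$. We adapt their recursion to arbitrary $q$.

**Lemma 5** *There is $C_0=C_0(H)$ such that cutting each coordinate of a block into at most $M$ intervals produces at most $C_0M^g$ cells.*

*Proof.* Choose $k\ge2$ such that $H$ has no $(g+1,k)$-mesh. Say that $Y\subseteq[M]^q$ has a *$j$-grid* if some $j$ coordinates can each be cut into $k$ intervals so that $Y$ meets all $k^j$ resulting boxes. By Lemma 4(ii), the set of cells has no $(g+1)$-grid. It suffices to show, by induction on $j$, that a set with no $(j+1)$-grid has size at most $c_jM^j$, where $c_j$ depends only on $j,k,q$.

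For $j=0$, each coordinate takes fewer than $k$ values, so $c_0=k^q$ works.

For $j\ge1$, fix an integer $b\ge2c_{j-1}$. Let $f(M)$ be the largest size of a set with no $(j+1)$-grid. We may take $M$ to be a power of $b$. Tile $[M]^q$ with cubes of side $b$. The occupied cubes, viewed as a subset of $[M/b]^q$, have no $(j+1)$-grid, so there are at most $f(M/b)$ of them. Call a cube *rich* if its points have a $j$-grid. Any other cube holds at most $c_{j-1}b^{j-1}\le b^j/2$ points.

Give each rich cube a *type*, consisting of the coordinates and cut positions of one of its $j$-grids. In each chosen coordinate, the cuts fall strictly inside the side of the cube. So there are at most $2^q(2^bM/b)^j$ types, and cubes of one type have the same position in the chosen coordinates.

If $k^q$ cubes shared a type, they would take at least $k$ positions in some other coordinate. Cutting between these positions would give a $(j+1)$-grid. Hence the rich cubes hold at most $C'M^j$ points in all, for a constant $C'$, and
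$$f(M)\le\tfrac12b^jf(M/b)+C'M^j.$$
Dividing by $M^j$ shows that $f(M)/M^j$ is bounded. ∎

It follows that an average slab contains few cells. We need this for every slab that a target can cut, at all scales at once. Related nested decompositions of pattern-avoiding planar sets appear in Guillemot and Marx (2014) and Berendsohn et al. (2024).

**Lemma 6** *Suppose $g\ge1$. For every integer $L\ge1$, every data set has a plan with $O(1)$ roots and*
$$D=O(L^2),\quad N=O(L^22^{(g-1)L}),\quad W=O\big(L^2\max(1,2^{(g-2)L/2})\big),\quad\zeta=O(2^{-L}).$$
*Every node lies within a block, except possibly one terminal root of weight $O(2^{-L})$, called the remainder. For each $0\le\ell\le L$, the plan has a pruning $P_\ell$ of size $O(2^{g\ell})$ in which every cluster other than the remainder either has weight at most $2^{1-\ell}$ or is mixed under no $h\in H$.*

*Proof.* Work in one block. For each level $\ell=0,\dots,L$ and each coordinate, start with the partition of $[0,1)$ into dyadic intervals of length $2^{-\ell}$. These define the cells of level $\ell$. Put
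$$\kappa_\ell=2qL\,C_0\,6^g\,2^{(g-1)\ell}.$$
An interval of level $\ell<L$ is *overloaded* if its length exceeds $4^{-L}$ and its slab contains more than $\kappa_\ell$ cells of level $\ell+1$. As long as there is an overloaded interval, bisect it at its own level $\ell$ and at every finer level where it is still present. Call this a *step at level $\ell$*. The levels remain nested.

We claim that there are at most $2^\ell$ steps at level $\ell$. Otherwise, stop just before the first step that would violate one of these bounds, say at level $\ell$. At that moment each level $i$ has at most $3\cdot2^i$ intervals per coordinate. By Lemma 5, level $\ell+1$ has at most $C_0(6\cdot2^\ell)^g$ cells.

The $2^\ell$ earlier steps at level $\ell$ concerned distinct pairs of a coordinate and an interval. Each of their slabs still contains more than $\kappa_\ell$ cells of level $\ell+1$, because cells are only ever subdivided. A cell lies in at most $2qL$ of these slabs, one for each coordinate and length. Thus $2^\ell\kappa_\ell<2qL\,C_0(6\cdot2^\ell)^g$, contrary to the choice of $\kappa_\ell$.

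The process therefore ends, with at most $3\cdot2^\ell$ intervals per coordinate at level $\ell$. Move to the remainder the slab of every interval of length $4^{-L}$ that contains two distinct values. By Lemma 4(iii), doing this in all blocks removes weight at most $6q^22^{-L}$.

Now fix a target, equal to $\mathbf 1(y_j\ge\theta)$ on the block. All remaining mixed cells of level $\ell$ lie in the slab of the level-$\ell$ interval of coordinate $j$ that contains $\theta$. If there are any such cells, that interval contains two distinct values and is longer than $4^{-L}$. So these cells have total weight at most $2^{1-\ell}$. For $\ell<L$, they contain at most $\kappa_\ell$ cells of level $\ell+1$.

Take as roots the remainder and the level-$0$ cells of all blocks. Connect each cell of level $\ell<L$ to its subcells of level $\ell+1$ by a balanced binary tree, identifying the two if there is just one subcell. These trees have height $O(L)$, so $D=O(L^2)$. Let $P_\ell$ consist of the remainder and the level-$\ell$ cells. The claims about $P_\ell$ and $\zeta$ follow.

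Between levels $\ell$ and $\ell+1$ there are at most $q\kappa_\ell$ mixed internal nodes, of total weight $O(L2^{-\ell})$. Their children number $O(L2^{(g-1)\ell})$ and have the same total weight. By Cauchy–Schwarz, the square roots of the children's weights sum to $O(L2^{(g-2)\ell/2})$. Summing over $\ell$ bounds $N$ and $W$. ∎

### 3.5. Avoiding Slivers

When $g=1$, the bound $e_v\le w_v/r_v$ is too weak, because it allows a sliver in every mixed cluster. We now arrange that slivers are unlikely in all nodes simultaneously. The method resembles the extraction of a subgraph of large minimum degree.

**Lemma 7** *Suppose $g=1$. Let $L\ge1$, and let $\pi$ be a distribution on the labelings of $S$ by $H$. There is a plan with $O(L)$ roots and*
$$D=O(L^2),\qquad N,W=O(L^3),\qquad\zeta=O(2^{-L}).$$
*It has a remainder and prunings $P_\ell$ as in Lemma 6, except that $|P_\ell|=O(L2^\ell)$. Moreover, the nodes other than the remainder have coefficients $\rho_v\ge0$, with $\sum_v\rho_v=O(L^5)$, such that for every quota $r_v\ge1$,*
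$$\mathbb E_{h\sim\pi}[e_v]\le\rho_vw_v/r_v^2.\tag{2}$$

*Proof.* Start with the plan of Lemma 6, in which every target mixes at most $N_0=O(L^2)$ nodes. For $A\subseteq S$, define
$$\Phi(A)=\sum_v\pi(v\cap A\text{ is mixed})\le N_0,$$
where the sum is over the nodes of that plan. Each term is increasing in $A$.

Let $U$ be the set of points outside the remainder. Put $\lambda=w(U)/(2N_0)$, and choose a *layer* $A\subseteq U$ that maximizes $w(A)-\lambda\Phi(A)$. Comparing $A$ with $U$ gives $w(A)\ge w(U)/2$. Comparing $A$ with $A\setminus E$, for any $E\subseteq A$, gives
$$\Phi(A)-\Phi(A\setminus E)\le\frac{w(E)}{\lambda}\le\frac{2N_0\,w(E)}{w(A)}.\tag{3}$$
Remove $A$ from $U$ and repeat, until $U$ is empty or there are $L$ layers. What is left has weight at most $2^{-L}$, and we add it to the remainder.

The new plan consists of this remainder and one copy of the old plan for each layer $A$. In that copy each node $v$ is replaced by $v\cap A$, empty nodes are deleted, and equal nodes are identified. A mixed node of a copy comes from a mixed node of the old plan. The bounds on the number of roots, $D$, $N$, $\zeta$ and $P_\ell$ follow, and we may take $W=N$.

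Fix a new node $u=v\cap A$ and $\delta>0$. Let $E$ be the union of all sets $\{x\in u:h(x)=b\}$ of weight at most $\delta$, over $h\in H$ and $b\in\{0,1\}$. By Lemma 4(i), these sets fall into $2q$ chains, so $w(E)\le2q\delta$. Any target with $0<m_u\le\delta$ mixes $u$ but not $u\setminus E$. Therefore (3) gives
$$\pi(0<m_u\le\delta)\le4qN_0\,\delta/w(A).$$
Divide the range of $m_u$ into intervals of length $w_u/r_u$. Then
$$\mathbb E_\pi[e_u]\le\sum_{i\ge1}\frac{4qN_0}{w(A)}\cdot2\Big(\frac{i\,w_u}{r_u}\Big)^2\exp(1-i)\le\frac{48qN_0\,w_u^2}{w(A)\,r_u^2}.$$
So (2) holds with $\rho_u=48qN_0w_u/w(A)$. The nodes of layer $A$ have total weight at most $Dw(A)$. Hence $\sum_u\rho_u\le48qN_0DL=O(L^5)$. ∎

**Proof of Theorem 1.** Suppose $s<\infty$ and $g=0$. Lemma 5 then bounds the number of distinct coordinate vectors in any block. This bounds the number of labelings of any data set, so $H$ is finite. The three cases are therefore exhaustive. Lemma 3 gives all the lower bounds.

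*Upper bound in (b).* Use the plan of Lemma 6 with $\tau=2^{gL}$. Then $\tau\sigma=O(\gamma L^22^{(g-1)L})$, so we can meet the conditions of Lemma 2 with $2^{(g-1)L}=\tilde\Theta(t)$. Each of $\zeta$, $N/\tau$ and $W/\sqrt\tau$ is $O(L^22^{-L})$. The expected error is thus $\tilde O(t^{-1/(g-1)})$ for every target.

*Upper bounds in (c).* Fix $S$. For each distribution $\pi$ on its labelings by $H$, we give a scheme whose error, averaged over $\pi$, satisfies the claimed bound. There are finitely many labelings, and our schemes come from finitely many plans and prunings. The minimax theorem then gives a mixture of these schemes that satisfies the same bound for every target. Such a mixture is again a scheme.

For confidence-bound selection, use the plan of Lemma 7 with $\tau=2^L$. Now $\tau\sigma=O(\gamma L^32^{L/2})$, so Lemma 2 applies with $2^L=\tilde\Theta(t^2)$. The plan has $O(\log t)$ roots, which is at most $K$ if $c$ is large enough. Each nonzero quota satisfies $r_v^2\ge\tau w_v/4$, and the remainder contributes at most its weight. So (2) gives
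$$\mathbb E_\pi\sum_ve_v\le\frac4\tau\sum_v\rho_v+O(2^{-L})=O(L^52^{-L}).$$
By Lemma 2, the average error is $\tilde O(1/t^2)$.

For unrestricted selection, use Lemma 7 with $L=\lceil3\log_2t\rceil$. Since $c\log t\le K\le t$, we can choose $0\le\ell\le L$ with $|P_\ell|\le K/2$ and $2^\ell=\Omega(K/L)$. Start from $P_\ell$ and query each of its clusters once.

As in disagreement-based learning (Cohn et al., 1994), we then restrict attention to the clusters whose labels are undetermined. Call a starting cluster in block $B$ *doubtful* if it is mixed under some function $\mathbf 1(y_j\ge\theta)$ that agrees with the labels seen in $B$. Every other starting cluster, apart from the remainder, is pure under the target, and we give it its observed label.

There are few doubtful clusters. Fix $B$ and $j$, and let $f^-\le f^+$ be the smallest and largest consistent functions of this form. Suppose a consistent $f$ mixes a starting cluster. If the queried point of that cluster has label $1$, then $f^-$ also mixes the cluster. If it has label $0$, then $f^+$ does. By Lemma 4(ii), each of $f^\pm$ mixes at most $N$ nodes in $B$. So at most $2q^2N$ clusters are doubtful.

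At most $N'=(2q^2+1)N=O(L^3)$ clusters can ever appear within the doubtful ones. Give every node the quota $r=\lfloor t/(2N')\rfloor$. Continue Algorithm 1, querying hungry clusters within the doubtful ones until there are none. In all, this uses at most $K/2+N'r\le t$ queries and at most $K/2+N\le t$ clusters.

Each mislabeled point now lies in the remainder, a mixed terminal, or a settled node. Apart from the remainder, a node at or below $P_\ell$ can be mixed only if its weight is at most $2^{1-\ell}$. By Lemma 1 and (2), the average error is at most
$$O(2^{-L})+\frac{2^{1-\ell}}{r^2}\sum_v\rho_v=\tilde O\Big(\frac1{Kt^2}\Big).\qquad\blacksquare$$

**What the lower bounds use.** The lower bound in (b) uses only the requirement that the output be constant on the clusters of a small pruning of a label-free tree. It holds even if all labels are revealed once the tree is built. For stumps in $\mathbb R^3$, it forces error $\Omega(t^{-1/2})$, which is worse than supervised learning.

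The lower bounds in (c) depend on the sampling rules. When $g=1$, Lemma 6 gives one tree in which every target has a pruning of size $O(\log^2(1/\epsilon))$ and error at most $\epsilon$. Good prunings exist, and the cost lies in finding them.

## 4. Linear Separators

Linear separators in dimension $d\ge2$ have infinite star number, so Theorem 1 does not determine their rate. We can still find the exponent by applying Lemma 2 to a geometric tree.

**Theorem 2** *For linear separators (with offsets) in $\mathbb R^d$, with $d\ge2$ fixed, both $R(t,K)$ and $R_{\rm cb}(t,K)$ equal $t^{-1/(d-1)+o(1)}$, uniformly over $1\le K\le t$.*

We use the partition theorem of Matoušek (1992) in the following form. There is $C=C(d)\ge1$ such that, for integers $2\le z<n$, any set of $n$ points in $\mathbb R^d$ can be partitioned into classes with sizes in $[z,2z)$ so that, for every hyperplane, at most $C(n/z)^{1-1/d}$ classes have points strictly on both sides of it.

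*Proof.* The class contains the stumps, so Lemma 3(b) gives the lower bound.

Each of the finitely many labelings of $S$ is realized by a hyperplane that misses $S$. We may therefore perturb the points to be distinct while keeping these labelings. Fix a large integer $p$, and build $L$ levels of cells below the root $S$. A cell with $n'>2p$ points is partitioned by the cited theorem with $z=\lceil n'/p\rceil$. This gives at most $p$ subcells, each with at most $3n'/p$ points. A smaller cell is partitioned into singletons. Connect consecutive levels by binary trees.

Put $b=Cp^{1-1/d}$. At level $\ell$, a target mixes at most $b^\ell$ cells, each of weight at most $(3/p)^\ell$. Let $\tau=(p/3)^L$, and note that $b\sqrt{3/p}\ge1$. With constants depending on $p$, the plan has one root and
$$D=O(L),\qquad N=O(b^L),\qquad W=O(Lb^L/\sqrt\tau),\qquad\zeta\le b^L/\tau.$$
Hence $\tau\sigma=O(\gamma Lb^L)$, and Lemma 2 applies with $b^L=\tilde\Theta(t)$. The expected error is
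$$O(Lb^L/\tau)+t^{-3}=\tilde O(t^{-\alpha}),\qquad\text{where}\quad\alpha=\frac{\log\big(p^{1/d}/(3C)\big)}{\log\big(Cp^{1-1/d}\big)}.$$
As $p\to\infty$, $\alpha$ tends to $1/(d-1)$. ∎

**Scope.** Our bounds concern the labels that a scheme assigns to the data. They do not cover a classifier trained on those labels afterwards, or trees built with the help of labels. The upper bounds assume noise-free labels and make no claim about the time needed to build the tree. The exact exponent for a general class of infinite star number remains open.
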